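# Error-Free Candidate Label Reconstruction Can Make Noisy Partial Label Learning Hard for Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In noisy partial label learning, each example carries a set of candidate labels that may miss the correct one. A recent approach detects the noisy examples, rebuilds shorter candidate sets, and passes them to an ordinary partial label learner. We show that this step can destroy efficient learnability even when it makes no mistakes. We study linear classifiers with a margin, with $C$ classes in dimension $d\ge C^{20}$, in the statistical query model. With independently generated candidates, learning has polynomial cost. We construct a reconstruction that removes all noise and makes the mean set size a vanishing fraction of its original value. Yet a learner that sees only its output needs cost $e^{(1-o(1))\lambda}$ to reach accuracy $2/C$. Here $e^{-\lambda}$ is the probability that an original set has no false label, and we assume $\lambda=\omega(\ln d)$ and $\ln^3\lambda=o(\ln d)$. The exponent is sharp: it is attained by discarding every ambiguous example. Without these assumptions on $\lambda$, polynomial cost survives every error-free reconstruction exactly when the original mean set size is $O(\ln d)$.

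## 1 INTRODUCTION

Partial label learning (PLL) trains a classifier from candidate label sets (CLSs) that contain the correct label (Cour et al., 2011). Noisy partial label learning (NPLL) also allows **noisy samples**, whose CLS misses that label. The remaining samples are called **normal**.

Peng et al. (2025) bound the excess risk in NPLL by complexity terms plus a multiple of $1-(1-\gamma)/\alpha$, where $\gamma$ is the noise rate and $\alpha$ is the mean CLS size of normal samples. Their method is designed to lower both quantities. It separates normal from noisy samples, shortens the CLS of the former and the complement of the CLS of the latter, and trains a PLL method on the result.

We ask how much this approach could guarantee if both components were perfect. Suppose that every sample is separated correctly and that every reconstructed set contains the correct label. **Does an efficiently learnable problem remain efficiently learnable?**

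For statistical query (SQ) learners, the answer is no. Independent false candidates average out. A reconstruction decides which false candidates survive, and the survivors can cancel all low-degree information about the correct label. We prove the following for linear classifiers with a margin, independently generated candidates, and $d\ge C^{20}$.

- **A sharp lower bound.** An error-free reconstruction can raise the SQ cost from polynomial to $e^{(1+o(1))\lambda}$, where $\lambda=\Theta(\alpha)$ is defined in Section 2. This holds when $\lambda=\omega(\ln d)$ and $\ln^3\lambda=o(\ln d)$. Using only singleton sets attains the optimal exponent.
- **An exact condition for polynomial cost.** Polynomial SQ cost can be guaranteed after reconstruction if and only if the *original* size satisfies $\alpha=O(\ln d)$. When $\alpha=\omega(\ln d)$, hardness persists however slowly the *reconstructed* size tends to infinity.
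- **Hardness for the thresholding rule.** The same condition governs the thresholding rule of Peng et al., with worst-case pseudo-labels whose top label is always correct.

## 2 PROBLEM SETUP

An *instance* is a distribution of $x\in\{\pm1\}^d$ with labels $y=y(x)\in[C]$, where $C\ge2$, such that some $w_1,\dots,w_C\in[-1,1]^d$ satisfy almost surely

$$\langle w_y-w_j,x\rangle\ge1\qquad\text{for all }j\ne y.$$

Given $x$, the original CLS $Y$ contains $y$ with probability $1-\gamma$ and each other label with probability $\eta$, all independently. Throughout, $0<\eta\le1/2$ and $0\le\gamma\le0.4$ are known. This range covers the synthetic settings of Peng et al. Put

$$\alpha=1+\eta(C-1),\qquad \lambda=(C-1)\ln\frac1{1-\eta}.$$

Then $\alpha-1\le\lambda\le1.4(\alpha-1)$ and $\lambda<C$. Moreover, $\lambda\sim\alpha-1$ as $\eta\to0$.

The *pool* of a sample is $Y$ if it is normal and $[C]\setminus Y$ if it is noisy. An **error-free reconstruction** is a randomized rule, possibly depending on the instance, that maps $(x,y,Y)$ to a set $\widehat Y$ with

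$$y\in\widehat Y\subseteq\text{pool}.$$

These are the constraints in Eq. (6) of Peng et al., with perfect separation and with the correct label always retained. Following their Eqs. (7)–(9), we call the rule a **threshold reconstruction** if, for a fixed $\beta>1$,

$$\widehat Y=\{j\in\text{pool}:q_j>\max(q)/\beta\}.$$

Here $q$ is a random probability vector whose unique largest entry is $q_y$. It is independent of $Y$ given $x$ and the normal or noisy status.

An SQ learner (Kearns, 1998) adaptively submits functions $\phi(x,\widehat Y)\in[0,1]$, receives their expectations up to an adversarial error called the tolerance, and outputs any classifier. It has **cost** $T$ if it makes at most $T$ queries of tolerance $1/T$. It may be randomized, and its other computation is free. For learning from the original data, replace $\widehat Y$ by $Y$.

Let $\mathrm{Opt}$ be the infimum of the costs at which a learner achieves expected accuracy $0.9$ for every instance and every error-free reconstruction.

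## 3 THEORETICAL ANALYSIS

We first record the upper bounds against which the construction is measured.

**Theorem 1.** *For $0<\varepsilon<1$, error at most $\varepsilon$ is achievable at cost $O((Cd)^3/\varepsilon)$ from the original sets. After any error-free reconstruction, it is achievable at cost $O(e^\lambda(Cd)^3/\varepsilon)$ using only samples with $|\widehat Y|=1$.*

The second learner is a Perceptron that ignores all ambiguous samples. Our main result shows that little more can be done.

**Theorem 2.** *There are absolute constants $c,K_0>0$ with the following property. Let $d\ge C^{20}$, and let $K$ be an integer with $K_0\le K\le\lambda/2$. There is a finite family of instances, each with an error-free reconstruction satisfying $|\widehat Y|\le K$, such that any learner with expected accuracy at least $2/C$ on all of them has cost at least*

$$\frac12\min\left\{e^\lambda\Big(\frac K{e\lambda}\Big)^{2K},\ d^{\,cK/\ln^3K}\right\}.\tag{1}$$

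That reconstruction inspects the pool before choosing what to keep. Hardness also arises when the pool is simply thresholded.

**Theorem 3.** *Let $C$ be sufficiently large, $d\ge C^{20}$, $\lambda>\ln d$ and $\beta>1$. There is a finite family of instances, each with a threshold reconstruction satisfying $\mathbb E|\widehat Y|\le(\alpha+1)/2$, such that any learner with expected accuracy at least $2/C$ on all of them has cost at least*

$$\tfrac12\exp\big(\lambda^{2/3}(\ln d)^{1/3}/100\big).$$

**Corollary 4.** *Consider any sequence of parameters with $d\to\infty$ and $d\ge C^{20}$.*

1. *If $\lambda=\omega(\ln d)$ and $\ln^3\lambda=o(\ln d)$, then $\mathrm{Opt}=e^{(1+o(1))\lambda}$. The lower bound holds with $|\widehat Y|=o(\alpha)$.*
2. *If $\lambda=\omega(\ln d)$, then $\mathrm{Opt}\ge\exp(\Omega(\lambda/\ln^2\lambda))$. The cost is also superpolynomial in $d$ under any prescribed bound $|\widehat Y|\le K$ with $K\to\infty$.*
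3. *$\mathrm{Opt}=d^{O(1)}$ if and only if $\alpha=O(\ln d)$. The same holds when only threshold reconstructions are allowed.*

All proofs are in Appendix A. For example, take $C=\lfloor d^{1/20}\rfloor$ and $\alpha=\ln^2d$. Reconstruction then raises the cost from $O(d^4)$ to $d^{(1+o(1))\ln d}$.

Each of our reconstructions strictly decreases the factor $1-(1-\gamma)/\alpha$. **Zero noise and shorter sets therefore do not guarantee that SQ learning stays efficient.**

**Remark.** With unlimited computation, $O(Cd\ln(2d)/\varepsilon)$ reconstructed samples suffice at constant confidence. Rounding the weights to multiples of $1/(4d)$ preserves the labels and leaves $(8d+1)^{Cd}$ classifiers. A classifier with error above $\varepsilon$ predicts outside $\widehat Y$ with probability at least $(1-\gamma)(1-\eta)\varepsilon\ge0.3\varepsilon$. A union bound finishes the argument.

## 4 PROPOSED CONSTRUCTION

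The construction has three parts. We first find a mild reweighting of false labels that cancels the signal of the correct one. We then realize it by deleting candidates. Finally, we hide the relevant coordinates among irrelevant ones.

### 4.1 MULTISCALE MOMENT CANCELLATION

Fix an integer $m\ge2$ and put $R=210^2m$. A *block* is an element of $\Omega=\{\pm1\}^R$, and it is *balanced* if its entries sum to zero. Each label $j$ owns a block $z_j$. The correct label will own the only balanced block.

Let $u$ be uniform on $\Omega$, and let $\delta$ be uniform on the balanced blocks. For signed measures on a Boolean cube, write $\mu\equiv_\ell\mu'$ if they integrate every polynomial of total degree at most $\ell$ identically. This relation is preserved by tensor products. A distribution is *$m$-wise uniform* if it is $\equiv_m$ to the uniform one.

**Lemma 1.** *There is a distribution $\nu\equiv_m u$ supported on unbalanced blocks, and there are functions $g_1=1,g_2,\dots,g_m$, such that $|g_\ell|\le15\sqrt\ell$ and $g_\ell\nu\equiv_\ell\delta$.*

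The central lemma says that $O(m\ln^3m)$ unbalanced blocks can conceal a balanced one exactly.

**Lemma 2.** *Let $m=2^J$ with $J\ge1$, and let $k=1+600^2J^3m$. There is a function $h:\Omega^{k-1}\to[2/3,4/3]$, symmetric in its blocks, such that $h\nu^{k-1}$ is a distribution and the following experiment is $m$-wise uniform on $\Omega^k$. Choose one position uniformly, draw its block from $\delta$, and draw the other blocks jointly from $h\nu^{k-1}$.*

To see the idea, treat $\nu$ as the unit for symmetrized products and write $\delta=1+\xi$. The false labels must supply $(1+\xi)^{-1}$. We split $\xi$ into dyadic ranges of degree. The piece at degree $\ell$ has magnitude $O(\sqrt\ell)$, but only $O(m/\ell)$ of its powers are visible to degree $m$. These effects offset each other, so every range needs the same number of blocks.

### 4.2 RECONSTRUCTION OF THE CANDIDATE SETS

Define an *ideal law* of $(z,y,S)$ as follows. Choose a uniform $k$-set $S\subseteq[C]$. Generate its blocks by Lemma 2, and let $y$ be the balanced position. Draw all other blocks independently from $\nu$.

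Given $S$, the vector $z$ is $m$-wise uniform. Given $(z,y)$, the set $V=S\setminus\{y\}$ has density

$$w(V)=\frac{h(z_V)}{\mathbb E_{V'}h(z_{V'})}\tag{2}$$

relative to a uniform $(k-1)$-subset $V'$ of $[C]\setminus\{y\}$. The bounds on $h$ give $\max w-\min w\le1$.

We draw $(z,y)$ from its marginal under this law, generate $Y$ as in Section 2, and apply Algorithm 1.

---

**Algorithm 1** Error-free reconstruction

1. Let $A$ be the pool with $y$ removed. If $|A|<2k$, return $\{y\}$.
2. Draw two independent uniform $(k-1)$-subsets of $[C]\setminus\{y\}$.
3. Map their union into $A$ by a uniform injection. Call their images $V_1,V_2$.
4. With probability $w(V_1)-\min w$, return $\{y\}\cup V_1$. Otherwise return $\{y\}\cup V_2$.

---

Whenever $|A|\ge2k$, this reproduces the ideal law exactly. Exactness matters because the sharp exponent permits a failure probability of only $e^{-(1-o(1))\lambda}$.

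### 4.3 HIDING THE BLOCKS

The last lemma turns moment matching into a lower bound for linear classifiers.

**Lemma 3.** *Let $C\ge10^5m$ and $d\ge C^{20}$. Let $(z,y)\in\Omega^C\times[C]$ have $y$ uniform and $z_y$ as the only balanced block. Let $\widehat Y$ be obtained by a reconstruction depending on $(z,y,Y)$. Suppose that $(z,\widehat Y)$ is within total variation $\zeta>0$ of a pair $(z',S)$ in which $z'$ is $m$-wise uniform given $S$.*

*Then $z$ can be embedded in a finite family of instances, with the same reconstruction, on which expected accuracy $2/C$ requires cost at least $\frac12\min\{1/\zeta,d^{m/20}\}$.*

## 5 RELATED WORK

### 5.1 LEARNING FROM PARTIAL AND NOISY LABELS

Liu & Dietterich (2014) prove statistical learnability of PLL under bounded ambiguity, and the remark in Section 3 is an argument of that kind. Theorem 1 combines the usual unbiased correction of corrupted labels (van Rooyen & Williamson, 2018) with an SQ Perceptron (Bylander, 1994; Blum et al., 1998).

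The closest lower bounds that we know are these. Diakonikolas, Iakovidis, Kane & Zarifis (2025, Theorem E.2) give a $d^{\Omega(C)}$-type SQ bound for reaching error $1/(2C)$ from partial labels with Gaussian features. Diakonikolas, Ma, Ren & Tzamos (2025) give superpolynomial SQ bounds for multiclass linear classification under certain singular noise matrices. Both design a hard annotation process. Our annotation process is the easy independent one, and hardness is introduced solely by correcting and shortening its output. In the range of Corollary 4(1), we also match an upper bound including the leading constant of the exponent.

### 5.2 HELPFUL ADVERSARIES AND MOMENT MATCHING

Harm from apparently helpful changes is known in community detection (Moitra et al., 2016) and in learning with inserted, correctly labeled examples (Larsen et al., 2026). Massart noise can be viewed as selective correction of random noise, and it makes halfspaces SQ-hard (Diakonikolas & Kane, 2022; Nasser & Tiegel, 2022). In that model some labels remain wrong, whereas our reconstructed sets always contain the correct label.

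Lemma 3 follows the method of hiding a moment-matching distribution (Diakonikolas et al., 2017; Feldman et al., 2018). Like Diakonikolas et al. (2023), it avoids a chi-squared assumption by averaging over the hidden structure. The quadratic lift to linear classifiers is also used by Tiegel (2024). Lemma 1 rests on a Nikolskii-type inequality, which we prove. The new steps are the multiscale cancellation in Lemma 2, its realization by deletion, and the construction for Theorem 3.

## 6 CONCLUSION

We determined when polynomial SQ learning of linear classifiers with a margin survives error-free reconstruction of independent candidates, for $d\ge C^{20}$. It does so exactly when the original mean size is $O(\ln d)$. In a wide range above that size, discarding all ambiguous samples has the optimal exponent. An efficiency guarantee for reconstruction must therefore control how the surviving false labels depend on the features, or use further information such as the original sets.

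## A APPENDIX

### A.1 PROOF OF THEOREM 1

For $W\in\mathbb R^{C\times d}$, let $f_W$ be its argmax classifier, with a fixed rule for ties. In both settings we can query the entries of

$$G(W)=\mathbb E\big[b(x)(e_y-e_{f_W(x)})x^\top\big]$$

for a weight $b(x)\ge p$, as follows.

- For the original sets, take $b=p=1-\gamma-\eta\ge0.1$. Then $G(W)$ is the expectation of $(\mathbf 1_Y-\eta\mathbf 1-pe_{f_W(x)})x^\top$.
- For reconstructed sets, take $b(x)=\Pr(|\widehat Y|=1\mid x)$. Then $G(W)$ is the expectation of $\mathbb I(|\widehat Y|=1)(\mathbf 1_{\widehat Y}-e_{f_W(x)})x^\top$. Since $Y=\{y\}$ forces $\widehat Y=\{y\}$, we may take $p=0.6e^{-\lambda}$.

All queried entries lie in $[-1,1]$ and can be rescaled to $[0,1]$.

Put $D=Cd$, use Frobenius norms, and let $U$ be the true weight matrix scaled to norm one. Let $r=\mathbb E[b(x)\mathbb I(f_W(x)\ne y)]$. The margin gives $\langle G,U\rangle\ge r/\sqrt D$, while $\|G\|\le r\sqrt{2d}\le r\sqrt D$. Together with the definition of $f_W$, this gives

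$$\langle G,U\rangle\ge\|G\|/D,\qquad p\Pr(f_W(x)\ne y)\le D\|G\|,\qquad\langle G,W\rangle\le0.$$

Set $\tau=\varepsilon p/(2D)$ and start from $W=0$. Obtain $\widetilde G$ with $\|\widetilde G-G\|\le\tau/(8D)$. For this, $D$ queries of tolerance $\varepsilon p/(32D^3)$ suffice.

If $\|\widetilde G\|\le\tau$, stop. Then $\|G\|\le2\tau$, so the error is at most $\varepsilon$. Otherwise add $H=\widetilde G/\|\widetilde G\|$ to $W$ and repeat. This update satisfies

$$\langle H,U\rangle\ge\frac1{2D},\qquad\langle H,W\rangle\le\frac{\|W\|}{8D}.$$

After $t$ updates, the first inequality gives $\|W\|\ge t/(2D)$. We claim that also $\|W\|^2\le2t$. If this holds at time $t$, then $t\le8D^2$ and $\|W\|\le4D$. The next update therefore increases $\|W\|^2$ by at most $2$, which proves the claim by induction. Hence there are at most $8D^2$ updates and $9D^3$ queries. ∎

### A.2 PROOF OF LEMMA 1

Let $Z$ be the set of balanced blocks and $\rho=u(Z)$. The central binomial estimates give $(2R)^{-1/2}\le\rho\le R^{-1/2}$. We first show that, for $2\le\ell\le m$ and $\deg P\le\ell$,

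$$\Big|\int P\,d\delta\Big|\le13\sqrt\ell\;\mathbb E_u|P|.\tag{3}$$

Normalize $\mathbb E_u|P|=1$ and set $\psi(\theta)=\mathbb E_{v\sim u}[P(v)e^{i\theta\sum_jv_j}]$. Then $|\psi|\le1$. Since $\sum_jv_j$ is even,

$$\rho\int P\,d\delta=\frac1\pi\int_{-\pi/2}^{\pi/2}\psi(\theta)\,d\theta.$$

Expanding $P$ in multilinear monomials and writing $t=\tan\theta$ gives

$$\psi(\theta)=(1+t^2)^{-R/2}Q(t),\qquad Q(t)=\sum_I\widehat P(I)(it)^{|I|}.$$

Let $a=\sqrt{\ell/R}$. On $[-a,a]$ we have $|Q|\le e^{\ell/2}$. Chebyshev's growth inequality says that a polynomial of degree at most $\ell$, bounded by one on $[-1,1]$, is bounded by $(2|s|)^\ell$ at real $|s|\ge1$. It extends to complex coefficients by rotating and taking real parts. Thus $|Q(t)|\le e^{\ell/2}(2|t|/a)^\ell$ for $|t|\ge a$. Also,

$$(1+t^2)^{R/2}\ge\binom{R/2}{\ell}t^{2\ell}\ge\Big(\frac{t^2}{2a^2}\Big)^\ell.$$

So $|\psi|\le(4\sqrt e\,a/|t|)^\ell$ for $|t|\ge a$. As $\ell\ge2$, it follows that $|\psi|\le\min\{1,(7a/t)^2\}$ everywhere. Using $d\theta\le dt$, we get $\int|\psi|\,d\theta\le28a$. This proves (3), because $28\sqrt2/\pi<13$.

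By (3) and the Hahn–Banach theorem, some function $\kappa$ satisfies $|\kappa|\le13\sqrt\ell$ and $\kappa u\equiv_\ell\delta$. After averaging over coordinate permutations, $\kappa$ equals a constant $c_0$ on $Z$. Then

$$\kappa u=\kappa\mathbf 1_{Z^c}u+c_0\rho\delta,\qquad |c_0\rho|\le13/210.$$

Hence $\kappa_\ell=\kappa\mathbf 1_{Z^c}/(1-c_0\rho)$ satisfies $|\kappa_\ell|\le14\sqrt\ell$ and $\kappa_\ell u\equiv_\ell\delta$. Define

$$\nu=(\mathbf 1_{Z^c}+\rho\kappa_m)u,\qquad g_\ell=\frac{\kappa_\ell}{1+\rho\kappa_m}\quad(2\le\ell\le m).$$

Since $|\rho\kappa_m|\le1/15$, the measure $\nu$ is nonnegative and $|g_\ell|\le15\sqrt\ell$. Moreover, $\nu\equiv_m\mathbf 1_{Z^c}u+\rho\delta=u$ and $g_\ell\nu=\kappa_\ell u$. Finally, $g_1=1$ works because every coordinate has mean zero under both $\nu$ and $\delta$. ∎

### A.3 PROOF OF LEMMA 2

We begin with an auxiliary lemma.

**Lemma 4.** *For integers $1\le s\le r\le M$, there is a multilinear polynomial $F_{s,r}$ in $M$ variables such that $|F_{s,r}|\le(4\sqrt{r/M})^s$ on $[-1,1]^M$ and*

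$$F_{s,r}(t,\dots,t)\equiv t^s\pmod{t^{r+1}}.$$

*Proof.* We use two facts about polynomials $P$ of degree at most $r$ on the uniform Boolean cube: $\|P\|_p\le(p-1)^{r/2}\|P\|_2$ for $p\ge2$, and $\|P\|_2\le e^r\|P\|_1$ (O'Donnell, 2014, Theorems 9.21 and 9.22).

Let $U(\sigma)=\binom Ms^{-1}\sum_{|I|=s}\prod_{j\in I}\sigma_j$ and $p=2r/s$. The first fact, at degree $s$, gives

$$\|U\|_p\le p^{s/2}\binom Ms^{-1/2}\le(2r/M)^{s/2}.$$

Let $p'$ be the conjugate exponent of $p$. For $\deg P\le r$, interpolation and the second fact give

$$\|P\|_{p'}\le\|P\|_1^{1-s/r}\|P\|_2^{s/r}\le e^s\|P\|_1.$$

Thus $|\mathbb E[PU]|\le(4\sqrt{r/M})^s\|P\|_1$. By Hahn–Banach, some function bounded by $(4\sqrt{r/M})^s$ has the same Fourier coefficients as $U$ through degree $r$. Its multilinear extension has both required properties. ∎

**Defining $h$.** Put $M=600^2J^2m$, so that $k-1=JM$. For $1\le i\le J$, let

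$$f_i=g_{2^i}-g_{2^{i-1}},\qquad\Delta_i=f_i\nu,\qquad B_i=26\cdot2^{i/2},\qquad r_i=m/2^{i-1}.$$

Lemma 1 gives

$$|f_i|\le B_i,\qquad\Delta_i\equiv_{2^{i-1}}0,\qquad\delta\equiv_m\nu+\sum_i\Delta_i.\tag{4}$$

Split the $k-1$ blocks into $J$ groups of size $M$. Set $G_{i,0}=1$ and, for $1\le s\le r_i$,

$$G_{i,s}=B_i^s\,F_{s,r_i}\big((f_i(z_j)/B_i)_{j\in\text{group }i}\big).$$

Since $4B_i\sqrt{r_i/M}=104\sqrt{2m/M}\le1/(4J)$, we have $|G_{i,s}|\le(4J)^{-s}$. Writing $|\mathbf s|=s_1+\dots+s_J$, define

$$h=\sum_{\mathbf s:\ 0\le s_i\le r_i}(-1)^{|\mathbf s|}\frac{|\mathbf s|!}{s_1!\cdots s_J!}\prod_{i=1}^JG_{i,s_i}.$$

The multinomial theorem gives $|h-1|\le\sum_{s\ge1}4^{-s}=1/3$.

**Matching the moments.** Let $P$ be a polynomial of degree at most $m$ on $\Omega^k$ that is symmetric in the blocks. Define a linear functional $\Lambda$ on $\mathbb R[t_1,\dots,t_J]$ by

$$\Lambda(t_1^{s_1}\cdots t_J^{s_J})=\int P\,d\big(\Delta_1^{\otimes s_1}\otimes\cdots\otimes\Delta_J^{\otimes s_J}\otimes\nu^{\otimes(k-|\mathbf s|)}\big)$$

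when $|\mathbf s|\le k$, and by zero otherwise. By symmetry, the order of the factors is irrelevant.

By (4), a monomial of $P$ contributes only if it has degree above $2^{i-1}$ in every block assigned $\Delta_i$. This is impossible when $s_i>r_i$. Hence $\Lambda$ vanishes on the ideal $\mathcal I=(t_1^{r_1+1},\dots,t_J^{r_J+1})$.

The function $h$ is multilinear in the quantities $f_i(z_j)$, one for each block. Multiplication by $f_i(z_j)$ changes the measure on that block from $\nu$ to $\Delta_i$. Let $H(t)$ be obtained from $h$ by replacing each $f_i(z_j)$ with $t_i$. Then (4) gives

$$\int P\,d(\delta\otimes h\nu^{k-1})=\Lambda\Big(\big(1+\textstyle\sum_it_i\big)H(t)\Big).$$

By Lemma 4, this replacement sends $G_{i,s}$ to $t_i^s$ modulo $\mathcal I$. So $H\equiv\sum_{s\ge0}(-\sum_it_i)^s$, a finite sum modulo $\mathcal I$. Consequently $(1+\sum_it_i)H\equiv1$, and the integral equals

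$$\Lambda(1)=\int P\,d\nu^k=\int P\,du^k.$$

Taking $P=1$ shows that $h\nu^{k-1}$ is a distribution. Averaging $h$ over block permutations preserves its bounds and these integrals. The experiment in Lemma 2 is then the symmetrization of $\delta\otimes h\nu^{k-1}$. Both it and $u^k$ are invariant under block permutations, so their agreement on symmetric polynomials implies agreement on all polynomials of degree at most $m$. ∎

### A.4 PROOF OF LEMMA 3

**The instances.** View $z$ as $N=RC\le C^2/2$ bits, and put $n=\lfloor d^{2/5}\rfloor$. Then

$$(Nn+1)^2\le d,\qquad N/\sqrt n\le d^{-1/10}.$$

For $\pi\in[n]^N$, form $X\in\{\pm1\}^{N\times n}$ by setting $X_{a,\pi(a)}$ to the $a$-th bit of $z$ and drawing all other entries independently and uniformly. Let $x=(1,X)\otimes(1,X)$, padded with ones to length $d$. For fixed $\pi$, $x$ determines $z$, so the given reconstruction applies.

Give label $j$ the score $-(\text{sum of the entries of }z_j)^2$. This is linear in $x$, with coefficients in $\{0,-1\}$. The correct label scores zero and all others score at most $-4$. Thus every $\pi$ defines an instance.

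**One query.** Let $(z',S)$ be any pair in which $z'$ is $\ell$-wise uniform given $S$, where $\ell\ge0$. Embed $z'$ into $X$ as above. Let $X^0$ be uniform and independent of $S$. We claim that, for $|\phi|\le1$ and uniform $\pi$,

$$\mathbb E_\pi\big|\mathbb E\phi(X,S)-\mathbb E\phi(X^0,S)\big|\le2d^{-(\ell+1)/10}.\tag{5}$$

For $I\subseteq[N]$, put $I_\pi=\{(a,\pi(a)):a\in I\}$. Fourier expansion of $\phi_S=\phi(\cdot,S)$ shows that the difference in (5) equals

$$\mathbb E_S\sum_{|I|>\ell}\widehat\phi_S(I_\pi)\,\mathbb E\Big[\prod_{a\in I}z'_a\,\Big|\,S\Big],$$

where $z'_a$ denotes the $a$-th bit. For fixed $I$, the set $I_\pi$ is uniform over $n^{|I|}$ distinct sets. Parseval and Cauchy–Schwarz therefore give $\mathbb E_\pi|\widehat\phi_S(I_\pi)|\le n^{-|I|/2}$. The left side of (5) is at most $\sum_{j>\ell}(N/\sqrt n)^j/j!$, which proves the claim.

**An adaptive learner.** Suppose that its cost is at most $\frac12\min\{1/\zeta,d^{m/20}\}$. It makes at most $d^{m/20}$ queries, with tolerance at least $\zeta+d^{-m/20}$. Regard queries as functions of $X$ and the set. Use the oracle that returns $\mathbb E\phi(X^0,S)$ whenever this answer is valid, and the true expectation otherwise.

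Fix the learner's random coins. Answering every query by $\mathbb E\phi(X^0,S)$ determines a list of queries and a classifier $f$, none depending on $\pi$. Replacing $(z,\widehat Y)$ by $(z',S)$ changes each expectation by at most $\zeta$. By (5), Markov's inequality and a union bound, the probability over $\pi$ that any of these answers is invalid is at most

$$d^{m/20}\cdot d^{m/20}\cdot2d^{-(m+1)/10}=2d^{-1/10}.$$

Next apply (5) with $\ell=0$ to the pair $(z,y)$ and the indicator that $f$ is correct. Since $y$ is uniform, the mean accuracy of $f$ over $\pi$ is at most $1/C+2d^{-1/10}$.

Averaging over the coins, the learner's mean accuracy is at most $1/C+4d^{-1/10}\le1/C+4/C^2<2/C$. It therefore fails for some $\pi$. ∎

### A.5 PROOF OF THEOREM 2

Take $K_0=720001$. Choose the largest $J\ge1$ with $k=1+600^2J^32^J\le K$, and put $m=2^J$. Maximality gives $m=\Omega(K/\ln^3K)$. Also $C>\lambda\ge2K\ge10^5m$. Use the construction of Section 4.2. Algorithm 1 is error-free and returns at most $K$ labels.

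The size $|A|$ is independent of $(z,y)$. Given $(z,y)$ and $|A|\ge2k$, the set $A$ is uniform among subsets of $[C]\setminus\{y\}$ of its size. The injection in step 3 is therefore a uniform injection into $[C]\setminus\{y\}$. It follows that $V_1,V_2$ are independent uniform $(k-1)$-sets.

The set selected in step 4 then has density

$$\big(w(V)-\min w\big)+1-\mathbb E[w-\min w]=w(V),$$

because $\mathbb Ew=1$. By (2), the output has exactly the ideal law on the event $|A|\ge2k$.

For normal samples, $|A|$ has law $\mathrm{Bin}(C-1,\eta)$. For noisy samples it has law $\mathrm{Bin}(C-1,1-\eta)$, which is stochastically at least as large. Since $(C-1)\eta/(1-\eta)\le2\lambda$,

$$\Pr(|A|<2k)\le e^{-\lambda}\sum_{i=0}^{2K}\frac{(2\lambda)^i}{i!}\le e^{-\lambda}\Big(\frac\lambda K\Big)^{2K}\sum_{i\ge0}\frac{(2K)^i}{i!}=e^{-\lambda}\Big(\frac{e\lambda}K\Big)^{2K}.$$

Lemma 3, with this value of $\zeta$, gives (1). ∎

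### A.6 PROOF OF THEOREM 3

Take $m=\lceil(\lambda/\ln d)^{2/3}\rceil\ge2$. Since $m\le2C^{2/3}$, we have $C\ge10^5m$ for large $C$. With $\nu$ and $g_m$ from Lemma 1, put

$$a=\eta/2,\qquad B=15\sqrt m,\qquad\mu_t=a(1-tg_m/B)\nu\quad(0\le t\le1).$$

The measure $\mu_t$ is nonnegative, has mass $a(1-t/B)$, and satisfies $\frac d{dt}\mu_t\equiv_m-(a/B)\delta$.

**The law.** For $S\subseteq[C]$, define measures on $\Omega^C$, with superscripts indicating blocks:

$$N_{t,S}=\bigotimes_{j\in S}\mu_t^{(j)}\otimes\bigotimes_{j\notin S}\nu^{(j)},$$

$$P_S=\frac aB\sum_{y\in S}\int_0^1\delta^{(y)}\otimes\bigotimes_{j\in S\setminus\{y\}}\mu_t^{(j)}\otimes\bigotimes_{j\notin S}\nu^{(j)}\,dt.$$

Normalize the family $(P_S)_S$ to total mass one, retaining the variables $y$ and $t$. This defines a law of $(z,y,t,S)$. Under it, $y$ is uniform and owns the only balanced block.

**Realizing it by thresholding.** Given $(z,y,t)$, the labels $j\ne y$ belong to $S$ independently, with probabilities

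$$p_j=\frac{o_j}{1+o_j},\qquad o_j=a\big(1-tg_m(z_j)/B\big)\in[0,\eta].$$

Draw $(z,y)$ from its marginal and generate $Y$. Independently of $Y$, draw $t$ from its conditional law given $(z,y)$. Form a list $L$ containing $y$ by including each $j\ne y$ independently, with probability $p_j/\eta$ for a normal sample and $p_j/(1-\eta)$ for a noisy one.

Let $q$ be proportional to $1$ at $y$, to $(1+1/\beta)/2$ on $L\setminus\{y\}$, and to zero elsewhere. Thresholding returns $\widehat Y=\text{pool}\cap L$, which has exactly the conditional law of $S$.

Given only $(y,t)$, each false label is included with odds $a(1-t/B)\le a$. Therefore $\mathbb E|\widehat Y|\le1+a(C-1)=(\alpha+1)/2$.

**Matching the moments.** The product rule gives

$$P_S\equiv_m-\int_0^1\frac d{dt}N_{t,S}\,dt=N_{0,S}-N_{1,S}.$$

Thus $P_S+N_{1,S}\equiv_ma^{|S|}u^C$ for every $S$. The total mass of $(N_{t,S})_S$ is $(1+a-at/B)^C$. So the measures $(P_S+N_{1,S})/(1+a)^C$ form a probability law under which $z$ is $m$-wise uniform given $S$.

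This law is a mixture of the law of $(z,\widehat Y)$ and a remainder of weight

$$\zeta=\Big(1-\frac a{B(1+a)}\Big)^C\le\exp\Big(-\frac{\eta C}{37.5\sqrt m}\Big)\le\exp\Big(-\frac\lambda{60\sqrt m}\Big).$$

Let $E=\lambda^{2/3}(\ln d)^{1/3}$. Our choice of $m$ gives $\ln(1/\zeta)\ge E/(60\sqrt2)$ and $(m/20)\ln d\ge E/20$. Lemma 3 completes the proof. ∎

### A.7 PROOF OF COROLLARY 4

For part 1, take $K=\lceil\lambda\sqrt{\ln^3\lambda/\ln d}\,\rceil$. Then $K\to\infty$ and $K=o(\lambda)$. The first term in (1) is $e^{(1-o(1))\lambda}$ and the second is $e^{\omega(\lambda)}$. Theorem 1 gives the matching upper bound, since $\ln(Cd)=o(\lambda)$.

For part 2, the function $(e\lambda/K)^{2K}$ increases on $0<K\le\lambda$ and is at most $e^{\lambda/2}$ at $K=\lambda/20$. Hence for $K_0\le K\le\lambda/20$ the cost is at least

$$\tfrac12\min\{e^{\lambda/2},d^{\,cK/\ln^3K}\}.$$

Taking $K=\lfloor\lambda/20\rfloor$ and using $d>\lambda$ proves the first assertion. Taking the smaller of this value and the prescribed size bound proves the second.

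For part 3, if $\alpha=O(\ln d)$, Theorem 1 gives polynomial cost. Otherwise $\lambda/\ln d\to\infty$ along a subsequence. Along it, $C\to\infty$ and Theorem 3 gives cost $d^{\omega(1)}$, already for threshold reconstructions. ∎

### A.8 LIMITATIONS

The lower bounds concern SQ learners that see only reconstructed sets, and the reconstructions use knowledge of the target. They do not show that the full algorithm of Peng et al., which also trains on the original sets, fails on its benchmarks. Our constants are large and have not been optimized. The sharp exponent is proved for general error-free reconstructions in the range of Corollary 4(1). For larger $\lambda$, a factor of at most $O(\ln^2\lambda)$ remains between the exponents. For threshold reconstructions, we determine the condition for polynomial cost but not the optimal exponent.
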